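# A Short Proof of the Statistical Query Lower Bound for Sparse Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yang and Wang (2019) established a statistical query lower bound for detecting an $s$-sparse signal in a Gaussian single index model of dimension $d$. It holds for $s=o(d^{1/2-\delta})$ and polynomially many queries. We give a short, self-contained proof whose only combinatorial input is one exponential moment of the overlap of two random supports. When the oracle's capacity parameter is at least the logarithm of the number of distinct queries, as it is for countable query spaces, a single inequality gives the whole theorem. It then also extends the hard range of signal-to-noise ratios to $o(\sqrt{s^2\log d/n}\wedge s\log d/(\alpha^2n))$, where $n$ is the sample size and $\alpha$ is the weight of the linear component. The same moment gives the information-theoretic lower bound in a few lines.

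## 1 Introduction

In a single index model, the response depends on a covariate $X\in\mathbb R^d$ only through the projection $X^\top\beta^*$. A sparse $\beta^*$ is easy to detect when the response is correlated with this projection. Wang, Yang and Wang [1] ask what happens when only a fraction $\alpha$ of the observations carry such a correlation. For sparsity $s=o(d^{1/2-\delta})$, they show that every test fails if the signal-to-noise ratio (SNR) $\gamma_n$ is of smaller order than

$$\gamma_n^*=\sqrt{\frac{s\log d}{n}}\wedge\frac{s\log d}{\alpha^2n}.\tag{1.1}$$

Their main result, Theorem 3.2 of [1], is that tests based on polynomially many statistical queries fail in the wider range

$$\gamma_n=o\bigg(\gamma_n^*\vee\bigg[\sqrt{\frac{s^2}{n}}\wedge\frac{s}{\alpha^2n}\bigg]\bigg).\tag{1.2}$$

The original proof treats the two terms of (1.2) separately. The first uses a second moment calculation with Rademacher sums and sub-Gaussian tail integrals. The second sorts supports into shells by overlap, compares weighted sums over the shells, and invokes two general results of [2].

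We replace both parts by the following argument. If $N$ queries expose every support, then one query exposes a $1/(2N)$ fraction of the supports in the same direction. By Jensen's inequality, two random members of any such family have mean squared overlap $O(\log^2(2N)/\log^2d)$. For polynomial $N$ this is $O(\log(2N)/\log d)$. For a countable query space, the squared tolerance of the oracle also carries a factor of at least $\log(2N)$. These factors cancel, leaving a bound that dominates both terms of (1.2).

The proof uses two elementary lemmas, both proved here. Unlike Lemma B.1 of [1], they do not require a vanishing signal. They also give the information-theoretic bound, which lets us cover other notions of capacity (Corollary 3.3).

**Related Work.** The statistical query model is due to Kearns [3]. The version used here was developed in [2, 4, 5]. Yi et al. [4] prove the analogue of (1.2) for weakly supervised classification and note a logarithmic gap to their upper bound. Fan et al. [5] treat symmetric mixtures of regressions, which is the case $\alpha=0$.

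The shortest existing route to such bounds that we know has three steps. One computes pairwise correlations by a Hermite expansion [6], constructs a packing of sparse vectors [7], and applies the statistical dimension theorems of Feldman et al. [8]. Chen et al. [9, Appendix F] use packing and statistical dimension for sparse single index models, obtaining bounds that are tight up to logarithmic factors. For $\alpha=0$, another route passes through an equivalence with a Franz–Parisi criterion [10]. Our proof needs no expansion, packing or general hardness theorem, and it retains the logarithms that the first term of (1.2) requires.

Several ingredients are borrowed. Answering with null expectations and applying Cauchy–Schwarz to the exposed alternatives is the method of [8, 11], adapted to this oracle in [2]. The correlation formula (B.2) is equation (C.10) of [1], which we derive without determinants. Lemma A.2 is a case of the classical comparison of sampling with and without replacement [12]. The Jensen step is the device behind the usual maximal inequality [13, §2.5], and Brennan et al. [14] similarly control conditional correlations by moments. Our contribution is the short argument assembled from these ingredients, in particular the cancellation of $\log(2N)$.

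**Notation.** We write $\wedge$ and $\vee$ for minimum and maximum, and read $1/\alpha^2$ as $\infty$ when $\alpha=0$. Limits are taken as $n\to\infty$. The constants $\delta\in(0,1/2)$ and $\mu>0$ are fixed, and all other parameters may depend on $n$. Note that $1\le s=o(d^{1/2-\delta})$ forces $d\to\infty$.

## 2 Background

We follow the formulation in §B.1 and §B.2 of the supplement to [1], with the oracle as defined in [4, Definition 2.2].

### 2.1 Statistical Model

Let $X\sim N(0,I_d)$ and $\epsilon\sim N(0,\sigma^2)$ be independent. In [1], the response $Y$ equals $f_1(X^\top\beta^*)+\epsilon$ with probability $\alpha\in[0,1]$ and $f_2(X^\top\beta^*)+\epsilon$ otherwise. The first component is correlated with $X^\top\beta^*$ and the second is not. After a transformation $\psi$, both are correlated with $(X^\top\beta^*)^2$.

The risk in [1] is a worst case over admissible triples $(f_1,f_2,\psi)$, so a lower bound for one triple suffices. We use the same triple as [1]: $f_1(u)=u$, $f_2(u)=\pm u$ with an independent fair sign, and $\psi(y)=y^2$. The model becomes

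$$Y=\zeta\cdot X^\top\beta^*+\epsilon,\qquad \zeta\in\{-1,1\},\quad \mathbb E\zeta=\alpha,\tag{2.1}$$

with $\zeta$ independent of $(X,\epsilon)$. For $\gamma_n>0$, the null and alternative parameter sets are

$$\mathcal G_0=\{(0,\sigma):\sigma>0\},\qquad \mathcal G_1=\{(\beta^*,\sigma):\|\beta^*\|_0=s,\ \|\beta^*\|_2^2/\sigma^2\ge\gamma_n\}.$$

The risk of a test is its largest type-I error over $\mathcal G_0$ plus its largest type-II error over $\mathcal G_1$. Let $R_n^*$ be the infimum of the risk over all tests based on $n$ independent copies of $(Y,X)$.

### 2.2 Statistical Query Model

**Definition 2.1.** An algorithm $\mathscr A$ of oracle complexity $T$ adaptively submits at most $T$ queries from a space $\mathcal Q$ of measurable functions $q:\mathbb R^{d+1}\to[-M,M]$. Let $\eta\ge0$ be the capacity of $\mathcal Q$, let $\xi\in(0,1/2)$ be the tail probability, and put $\ell=\eta+\log(1/\xi)$. An oracle is *valid* if, under each data distribution $\mathbb P$, with probability at least $1-2\xi$ its answer to every $q\in\mathcal Q$ differs from $\mathbb E_{\mathbb P}q$ by at most

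$$\tau_q(\mathbb P)=\frac{\ell M}{n}\vee\sqrt{\frac{2\ell\,[M^2-(\mathbb E_{\mathbb P}q)^2]}{n}}.\tag{2.2}$$

For an oracle $r$, let $\bar R_n^*(\mathscr A,r)$ be the infimum of the risk over tests that are functions of the transcript of queries and answers.

If $\xi\ge1/2$ or $\ell=\infty$, the oracle that always answers zero is valid and the lower bounds are trivial. We therefore exclude these cases.

The capacity is the price of uniform concentration of sample averages over $\mathcal Q$. For countable $\mathcal Q$ it is defined as $\eta=\log|\mathcal Q|$, so that

$$\eta\ge\log(T\wedge|\mathcal Q|).\tag{2.3}$$

Other measures of capacity may be used for uncountable spaces. We say explicitly when (2.3) is assumed.

## 3 Main Results

### 3.1 Information-Theoretic Lower Bound

The first statement is Proposition 3.1 of [1].

**Proposition 3.1.** If $s=o(d^{1/2-\delta})$ and $\gamma_n=o(\gamma_n^*)$, then $\liminf_{n\to\infty}R_n^*\ge1$.

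*Proof.* The argument is in §A.1. □

### 3.2 Computational Lower Bound

**Theorem 3.2.** Let $s=o(d^{1/2-\delta})$, and let $\mathscr A$ have oracle complexity $T=O(d^\mu)$. Suppose that one of the following holds.

(i) The capacity $\eta\ge0$ is arbitrary, and
$$\gamma_n=o\bigg(\sqrt{\frac{s^2}{n}}\wedge\frac{s}{\alpha^2n}\bigg).$$

(ii) The capacity satisfies (2.3), and
$$\gamma_n=o\bigg(\sqrt{\frac{s^2\log d}{n}}\wedge\frac{s\log d}{\alpha^2n}\bigg).$$

Then there is a valid oracle $r$ with $\liminf_{n\to\infty}\bar R_n^*(\mathscr A,r)\ge1$. The algorithm may be randomized. If it is deterministic, then $\bar R_n^*(\mathscr A,r)\ge1$ for all large $n$.

*Proof.* The argument is in §A.2, and does not use Proposition 3.1. □

We now recover the main theorem of [1].

**Corollary 3.3.** Let $s=o(d^{1/2-\delta})$, let $\mathscr A$ have oracle complexity $T=O(d^\mu)$, and let $\gamma_n$ satisfy (1.2). Suppose that (2.3) holds, or that some valid oracle computes its answers from $n$ independent observations. Then there is a valid oracle $r$ with $\liminf_{n\to\infty}\bar R_n^*(\mathscr A,r)\ge1$.

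*Proof.* Both terms of (1.2) are at most the rate in Theorem 3.2(ii), which settles the first case. In the second case, apply Theorem 3.2(i) along those $n$ for which the bracket in (1.2) exceeds $\gamma_n^*$. For the remaining $n$, use the oracle computed from the observations. A test of its answers is a test of the sample, so Proposition 3.1 applies. □

The hypothesis on the capacity makes explicit what the proof in [1] uses. That proof transfers the information-theoretic bound to the oracle model at the start of its §B.2, and its inequality (C.42) has $\log T$ in place of $\eta$.

Some such hypothesis is necessary. Take $\eta=0$, $\xi=1/8$, $\alpha=1$ and $s\log d\le n$ in model (2.1). The $d$ queries $\operatorname{sign}(YX_j)$ have means $(2/\pi)\arcsin\operatorname{Corr}(Y,X_j)$ and tolerance $O(n^{-1/2})$. For a large constant $C$, thresholding their absolute values gives risk at most $1/2$ at $\gamma_n=Cs/n=o(\gamma_n^*)$.

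Under a tail assumption, Theorem D.2 of [1] gives a test with $2d$ queries whose required SNR exceeds the rate in Theorem 3.2(ii) only by powers of $\log n$. We do not use or reprove that upper bound.

## A Proof of Main Results

Write $\gamma=\gamma_n$. Let $\mathbb P_0=N(0,I_{d+1})$ be the null distribution with $\sigma=1$. For each $s$-element set $S\subseteq\{1,\dots,d\}$, called a *support*, let $\mathbb P_S$ be the law of $(Y,X)$ in (2.1) with

$$\beta^*=\beta_S=\sqrt{\frac{\gamma}{s(1+\gamma)}}\cdot\mathbf 1_S,\qquad\sigma^2=\frac1{1+\gamma}.$$

This parameter lies in $\mathcal G_1$. The response has variance one under both $\mathbb P_0$ and $\mathbb P_S$, and any other common variance is obtained by rescaling $Y$. Denote the expectations by $\mathbb E_0$ and $\mathbb E_S$, and put

$$L_S=\frac{\mathrm d\mathbb P_S}{\mathrm d\mathbb P_0},\qquad h(w)=\alpha^2w+w^2,\qquad\lambda=1+\frac d{s^2}.$$

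The sparsity assumption gives $\log\lambda\ge2\delta\log d$ for large $n$. Both proofs rest on the next two lemmas, which are proved in §B.

**Lemma A.1.** For all $\gamma>0$ and all supports $S,S'$,
$$\mathbb E_0[L_SL_{S'}]\le1+h\big(\gamma|S\cap S'|/s\big).$$

**Lemma A.2.** If $S$ is a fixed support and $S'$ is a uniformly random support, then $\mathbb E\,\lambda^{|S\cap S'|}\le e$.

### A.1 Proof of Proposition 3.1

*Proof.* The hypothesis implies that $a_n=nh(\gamma)/(s\log\lambda)\to0$. Let $\bar L$ be the likelihood ratio of $n$ observations, averaged over all supports. Let $J$ be the size of the intersection of two independent uniform supports.

Since $J\le s$, we have $h(\gamma J/s)\le h(\gamma)J/s$. Once $a_n\le1$, Lemma A.1, Jensen's inequality and Lemma A.2 give

$$\mathbb E_0\bar L^2\le\mathbb E\big[1+h(\gamma)J/s\big]^n\le\mathbb E\,\lambda^{a_nJ}\le(\mathbb E\,\lambda^J)^{a_n}\le e^{a_n}.$$

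Hence every test, randomized or not, has risk at least

$$1-\tfrac12\mathbb E_0|\bar L-1|\ge1-\tfrac12\sqrt{e^{a_n}-1}\to1.\qquad\square$$

### A.2 Proof of Theorem 3.2

*Proof.* Dividing queries and answers by $M$, we may take $M=1$. Under a data distribution $\mathbb P$, let the oracle $r$ answer $\mathbb E_0q$ if this is within $\tau_q(\mathbb P)$ of $\mathbb E_{\mathbb P}q$, and answer $\mathbb E_{\mathbb P}q$ otherwise. This oracle is valid. Say that $q$ *exposes* $S$ if $|\mathbb E_Sq-\mathbb E_0q|>\tau_q(\mathbb P_S)$.

First let $\mathscr A$ be deterministic. Under $\mathbb P_0$ it asks a fixed list of $N\le T\wedge|\mathcal Q|$ distinct queries. If none of them exposes $S$, then by induction on the rounds the transcripts under $\mathbb P_S$ and $\mathbb P_0$ coincide, and every test has risk at least one.

Suppose instead that every support is exposed by a query on the list. We show that this is impossible for large $n$. By the pigeonhole principle, there are a query $q$ and a family $\mathcal B$, containing at least a $1/(2N)$ fraction of all supports, such that $q$ exposes every $S\in\mathcal B$ with the same sign of $\mathbb E_Sq-\mathbb E_0q$. Let $J=|S\cap S'|$, where $S$ and $S'$ are now independent and uniform on $\mathcal B$.

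*The overlap is large.* Fix $S\in\mathcal B$ and put $\Delta=|\mathbb E_Sq-\mathbb E_0q|$. Since $\Delta$ exceeds both terms of (2.2),

$$\operatorname{Var}_0(q)\le1-(\mathbb E_0q)^2\le1-(\mathbb E_Sq)^2+2\Delta\le\frac{n\Delta^2}{2\ell}+\frac{2n\Delta^2}{\ell}=\frac{5n\Delta^2}{2\ell}.$$

Let $L_{\mathcal B}$ be the average of $L_S$ over $\mathcal B$. The differences $\mathbb E_Sq-\mathbb E_0q$ share a sign, so their average obeys the same bound. By Cauchy–Schwarz,

$$\frac{2\ell}{5n}\operatorname{Var}_0(q)\le\Big(\mathbb E_0\big[(q-\mathbb E_0q)(L_{\mathcal B}-1)\big]\Big)^2\le\operatorname{Var}_0(q)\,\big(\mathbb E_0L_{\mathcal B}^2-1\big).$$

Here $\operatorname{Var}_0(q)>0$, because $\Delta>0$ and $\mathbb P_S\ll\mathbb P_0$. Lemma A.1 and the inequality $J\le J^2$ now give

$$\frac{2\ell}{5n}\le\mathbb E\,h(\gamma J/s)\le h(\gamma/s)\,\mathbb EJ^2.\tag{A.1}$$

*The overlap is small.* Conditioning a uniform support to lie in $\mathcal B$ multiplies probabilities by at most $2N$. Lemma A.2 therefore gives $\mathbb E\lambda^J\le2eN$. The function $x\mapsto\cosh(\sqrt x\log\lambda)$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. With $k=(\mathbb EJ^2)^{1/2}$, Jensen's inequality yields

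$$\tfrac12\lambda^k\le\cosh(k\log\lambda)\le\mathbb E\cosh(J\log\lambda)\le\mathbb E\lambda^J\le2eN.$$

Thus $k\le\log(4eN)/\log\lambda$. Substituting in (A.1), we obtain

$$\frac{n\alpha^2\gamma}{s}+\frac{n\gamma^2}{s^2}\ \ge\ \frac{2\ell}{5}\bigg(\frac{\log\lambda}{\log(4eN)}\bigg)^2.\tag{A.2}$$

*The contradiction.* For large $n$ we have $\log\lambda\ge2\delta\log d$ and $\log(4eN)\le2\mu\log d$.

- In case (i), the left side of (A.2) is $o(1)$. Since $\ell\ge\log2$, the right side is bounded below by a positive constant.
- In case (ii), the left side is $o(\log d)$. Since $\ell\ge\log(2N)\ge\frac14\log(4eN)$, the right side is at least $\delta^2\log d/(5\mu)$.

In both cases (A.2) fails for large $n$, which proves the deterministic statement.

If $\mathscr A$ is randomized, fix $c\in(0,1)$ and condition on its random seed. If at least a fraction $c$ of the supports were exposed, we would get (A.2) with $\log(4eN/c)$ in place of $\log(4eN)$. This reduces the right side by a factor of at most $(1+\log(1/c))^2$, so it is again impossible for large $n$, uniformly in the seed. Hence, for every seed, the type-I error plus the type-II error averaged over supports is at least $1-c$. The oracle does not depend on the seed, so averaging gives $\bar R_n^*(\mathscr A,r)\ge1-c$ for large $n$. Since $c$ is arbitrary, the theorem follows. □

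## B Proof of Lemmas

### B.1 Proof of Lemma A.1

*Proof.* Let $\varphi_t$ be the density of $N(0,t)$. For $\|u\|_2<1$, put

$$p_u(y\mid x)=\varphi_{1-\|u\|_2^2}(y-u^\top x),\qquad g_u(y,x)=\frac{p_u(y\mid x)}{\varphi_1(y)}.$$

Given one covariate $X\sim N(0,I_d)$, draw two responses independently from $p_u(\cdot\mid X)$ and $p_v(\cdot\mid X)$. They are jointly Gaussian with mean zero, unit variances and correlation $\rho=u^\top v$. Writing their joint density in two ways,

$$\mathbb E_X\big[p_u(y\mid X)\,p_v(y'\mid X)\big]=\varphi_1(y)\,\varphi_{1-\rho^2}(y'-\rho y).$$

Both sides are continuous, so we may set $y'=y$. Dividing by $\varphi_1(y)$ and integrating gives

$$\mathbb E_0[g_ug_v]=\int\varphi_{1-\rho^2}\big((1-\rho)y\big)\,\mathrm dy=\frac1{1-\rho}.\tag{B.1}$$

By (2.1), $L_S=\mathbb E_\zeta\,g_{\zeta\beta_S}$. If $\zeta'$ is an independent copy of $\zeta$, then $\zeta\zeta'$ is a sign with mean $\alpha^2$. Taking now $\rho=\beta_S^\top\beta_{S'}\in[0,1)$, we get

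$$\mathbb E_0[L_SL_{S'}]=\mathbb E\,\frac1{1-\zeta\zeta'\rho}=\frac{1+\alpha^2\rho}{1-\rho^2}=1+\frac{\alpha^2\rho+\rho^2}{1-\rho^2}.\tag{B.2}$$

Since $1-\rho^2\ge1-\rho\ge(1-\rho)^2$, the last fraction is at most $h(\rho/(1-\rho))$. Finally, $\rho\le\gamma/(1+\gamma)$ gives

$$\frac{\rho}{1-\rho}\le(1+\gamma)\rho=\frac{\gamma|S\cap S'|}{s},$$

and $h$ is increasing on $[0,\infty)$. □

### B.2 Proof of Lemma A.2

*Proof.* A fixed set $U\subseteq S$ lies in $S'$ with probability $\prod_{i=0}^{|U|-1}\frac{s-i}{d-i}\le(s/d)^{|U|}$. By the binomial theorem,

$$\mathbb E\,\lambda^{|S\cap S'|}=\sum_{U\subseteq S}\Big(\frac d{s^2}\Big)^{|U|}\Pr(U\subseteq S')\le\sum_{U\subseteq S}s^{-|U|}=\Big(1+\frac1s\Big)^s\le e.\qquad\square$$
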